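# CONVEX TRAINING IN THE MEMORY OF THE TRAINED MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained model can often be stored with very few bits per parameter. Training it appears to need many more, because small updates underflow. We show that this gap can be closed for every Lipschitz convex loss. Suppose a Gaussian random model has loss at most $\ell$ with probability at least $2^{-B}$. For every fixed $\gamma>0$, we give a one-pass stochastic gradient method that reaches expected loss $\ell+\varepsilon$ with polynomially many gradients and keeps $(1+\gamma)B$ bits of state in total, plus a dimension-free polylogarithmic term. The leading term is optimal instance by instance: after a random rotation of the coordinates, no format can even store such a model in substantially fewer bits. With $O(B)$ bits, the sample complexity scales as $\varepsilon^{-2-\gamma}$, close to that of full-precision SGD. In particular, if a solution tolerates Gaussian weight noise at a given signal-to-noise ratio, training needs only about $\frac12\log_2(1+\mathrm{SNR})$ bits per parameter.

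## 1 INTRODUCTION

Large models are routinely deployed at a much lower precision than the one at which they were trained. The extra bits, held in master weights, momentum and gradient accumulators, limit the size of the models that can be trained. It is natural to ask whether they are necessary.

For a $G$-Lipschitz convex loss on $\mathbb R^d$, a solution of norm $R$ and an accuracy $\varepsilon$, there are three amounts of memory to compare:

1. **storage memory**, the number of bits needed to write down a good model for this particular loss;
2. **model memory**, the number of bits that an optimizer carries from one gradient to the next;
3. **worst-case memory**, the $\Theta(d\log(GR/\varepsilon))$ bits that gradient descent uses and that the hardest loss requires (Woodworth & Srebro, 2019).

The second is at least the first and need not exceed the third. The two ends can be far apart: when the loss has a flat solution, storage memory can be well below one bit per parameter.

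The LPMM framework (Anonymous) keeps all model memory in low precision. It singles out arithmetic underflow as the obstacle and counters it with stochastic rounding and microbatching. Guarantees of this kind leave two issues open. First, their precision is set by the Lipschitz or smoothness constant, and gains nothing from the flatness of the solution. Second, microbatching moves the underflow problem into the gradient accumulator, which then needs more bits.

In this work, we prove that **model memory can be reduced to storage memory, up to a factor $1+\gamma$ and a polylogarithmic additive term, on every convex instance**. Here storage memory refers to formats that do not exploit a special coordinate system. Our method, Nested-SGD, applies microbatching recursively and stores every level in a random code whose length adapts to the gradients. Its analysis shows that the memory in use enters the convergence bound with a negative sign, so a single inequality controls both loss and memory.

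Theorem 1 gives the guarantee, and Theorem 2 gives the matching lower bound. The results are theoretical, and the constants are far too large for direct use.

## 2 RELATED WORK

**Low-Precision Optimizers** Stochastic rounding (Gupta et al., 2015; Li & De Sa, 2019), LPMM, and error compensation without master weights (Nikdan et al., 2026) come with guarantees up to an error determined by the grid. For example, the step size condition in Theorem 1 of LPMM keeps its parameter quantization term above half the product of the smoothness constant and the quantization variance.

**Memory-Constrained Convex Optimization** Woodworth & Srebro (2019) asked for the tradeoff between memory and queries. Subsequent work studies how much memory beyond $d\log(1/\varepsilon)$ is needed to save queries in the worst case (Marsden et al., 2022; Chen & Peng, 2023; Menart et al., 2026; Yu & Blanchard, 2026). We use the same kind of model and go below that amount whenever the instance permits.

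**Description Length** Hinton & van Camp (1993) and Hochreiter & Schmidhuber (1997) related flat minima to short descriptions. Random coding compresses a model to roughly a relative entropy (Havasi et al., 2019; Qiu et al., 2026), but the encoder holds an uncompressed model. Random subspace training (Li et al., 2018; Larsen et al., 2022) and sketched linear classifiers (Tai et al., 2018) reduce the number of real parameters, each of which must still be trained at high precision. We know of no earlier method that matches the description length throughout training with polynomially many queries.

**Techniques That We Borrow** Nested slow and fast updates appear in Lookahead (Zhang et al., 2019) and in Kelner et al. (2022). Noisy gradient sums on a tree appear in private optimization (Kairouz et al., 2021). Our codewords are sparse regression codes (Venkataramanan et al., 2014), and our integer coding follows QSGD (Alistarh et al., 2017). The analysis uses the transportation inequality of Talagrand (1996), through its link with infimal convolution (Bobkov & Götze, 1999).

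## 3 TRAINING WITH MINIMAL MODEL MEMORY

### 3.1 Basic Optimization Framework

We minimize $f:\mathbb R^d\to\mathbb R$. A query at $\theta$ returns a stochastic gradient $\nabla f(\theta,\zeta)$, where $\zeta$ is a fresh independent sample.

From now on, memory is measured in nats; one bit is $\ln2$ nats. An optimizer with memory $M$ has at most $e^M$ states. Its state determines its next query, or its output if it halts. The state and the returned gradient determine the next state. These maps may read a random tape that is independent of $f$ and of the samples. As in Marsden et al. (2022) and Chen & Peng (2023), the tape and the temporary computation between two queries are not charged. Everything else is charged, including the iteration counter.

Let $\xi\sim\mathcal N(0,I_d)$. The *description length* of loss level $\ell$ at scale $s>0$ is

$$B_s(\ell)=-\ln\Pr[f(s\xi)\le\ell]. \tag{1}$$

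Among about $e^{B_s(\ell)}$ Gaussian models on the tape, one has loss at most $\ell$, and it can be stored by its index. Exhaustive search takes exponentially many queries to find it. Our goal is the same memory with a number of queries polynomial in

$$\Gamma=2+Gs\sqrt B/\varepsilon,$$

where $B$ bounds the description length and $G$ bounds the gradients. For $s=R/\sqrt d$ and $B=O(d)$, we have $\Gamma=O(1+GR/\varepsilon)$.

### 3.2 The Underflow Problem

Consider SGD with learning rate $\alpha$ and stochastic rounding to a grid of spacing $\Delta$. Its standard error bound contains $\alpha G^2+d\Delta^2/\alpha$. This forces $\Delta\sqrt d\lesssim\varepsilon/G$, or about $\log_2(GR/\varepsilon)$ bits per parameter.

The solution may need far less. For a linear predictor with unit-norm features and a $G$-Lipschitz loss, weight noise $\sigma\xi$ raises the expected loss by at most $G\sigma$. At $\varepsilon=GR/\sqrt d$, the solution tolerates noise as large as its typical weight. Yet the bound above asks for $\frac12\log_2d$ bits per parameter.

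In general we cannot simply take larger steps. The loss may be sharp in unknown directions, and it may be flat only near the solution.

### 3.3 Solutions to the Underflow Problem

The method has five constants: integers $N\ge W\ge8$, a power of two $L\ge2$, a number $\omega\le\frac12$ with $1/\omega$ an integer, and a ratio $1<\rho\le N/4$. It also has a height $H$, a temperature $\tau>0$ and a budget $M$. Section 5.2 gives their values. Put $T=N^H$, $P=W(W+1)/2$ and $p=1-\omega^2$. For $0\le h<H$, define

$$\alpha_h=\alpha_0\rho^h,\qquad r_h^2=\tau\alpha_h,\qquad \kappa_h^2=\frac{\alpha_h}{\tau P},\qquad n_h(x)=1+\Big\lfloor\frac{\kappa_h^2x^2}{2\ln L}\Big\rfloor, \tag{2}$$

where $\alpha_0$ is chosen so that $\sum_{h<H}r_h^2=s^2$.

**Nested Microbatching** The steps $1,\dots,T$ of a run are the leaves of a complete $N$-ary tree. A node $v$ of height $h(v)$ is a batch of $N^{h(v)}$ consecutive steps. We write $u<v$ if $u$ is a strict descendant of $v$. A node *finishes* after its last step, children before parents.

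Step $t$ produces a vector $g_t$. Let $\bar g_v$ be the average of $g_t$ over $t\in v$; this average is never stored. When a non-root node $v$ of height $h$ finishes, it produces an estimate $\nu_v$ of $\|\bar g_v\|$ and $W$ *codewords* $c_{v,1},\dots,c_{v,W}\in\mathbb R^d$. They are designed to resemble independent samples from $\mathcal N(\kappa_h\bar g_v,I)$.

Set $\theta_{\rm root}=0$. If $v$ has children $u_1,\dots,u_N$ of height $h$, set

$$\theta_{u_j}=\theta_v-\frac{r_h}{\sqrt P}\sum_{i=j-W}^{j-1}\ \sum_{q=j-i}^{W}c_{u_i,q}. \tag{3}$$

For $i\le0$, the $c_{u_i,q}$ are independent standard Gaussian *padding vectors* from the tape. The sum always has $P$ terms. The query point at leaf $t$ is $\theta_t$. The non-padding codewords needed to evaluate it are called *live*.

**Gaussian Codewords** Each non-root node $v$ owns independent standard Gaussian *rows* $\phi_1,\phi_2,\dots\in\mathbb R^d$ on the tape. They form consecutive *groups* of $WL$ rows, and each group consists of $W$ *sections* of $L$ rows.

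The accumulator described below estimates $\langle\phi_i,\bar g_v\rangle$ by a number $y_i$. Let $J(k,q)$ be the first row with the largest $y_i$ in section $q$ of group $k$. With $n_v=n_{h(v)}(\nu_v)$, define

$$c_{v,q}=\frac1{\sqrt{n_v}}\sum_{k=1}^{n_v}\phi_{J(k,q)}. \tag{4}$$

A codeword is stored through its indices, in $n_v\ln L$ nats.

**Thinned Accumulators** Fix a non-root node $v$ of height $h$. Let $[x]$ be a nearest point to $x$ in $(G/T)\{-T^2,\dots,T^2\}$. The norm estimate uses $\omega^{-2}$ further standard Gaussian vectors $\psi_i$ and exact counters:

$$\nu_v^2=\omega^2\sum_{i=1}^{\omega^{-2}}\Big(N^{-h}\sum_{t\in v}[\langle\psi_i,g_t\rangle]\Big)^2. \tag{5}$$

Exact counters for the rows $\phi_i$ would cost too much. We use three devices in their place.

*Rows open on demand.* At step $t\in v$, the first $k_v(t)$ groups are *open*, where

$$k_v(t)=n_h\Big(\frac{R_v(t)}\omega\Big),\qquad R_v(t)^2=\sum_{\substack{u<v\\u\text{ finished before }t}}\lambda_{h-h(u)}\,\nu_u^2,\qquad\lambda_j=2^jN^{1-2j}. \tag{6}$$

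*Rows are thinned with depth.* Let $I_v$ be the list of all rows of $v$. For a child $u'$ of a node $u\le v$, obtain $I_{u'}$ from $I_u$ by deleting every $\omega^{-2}$-th entry, starting from a fresh uniform position among the first $\omega^{-2}$. Each row survives with probability $p$.

*Sums are rounded stochastically.* For an integer vector $Z$ with $n$ entries, let $\Delta$ be the largest power of two not exceeding $\max\{1,\omega\|Z\|/(N\sqrt n)\}$. Put $Q(Z)=\Delta\cdot\mathrm{SR}(Z/\Delta)$, where SR rounds each entry without bias to an adjacent integer.

The accumulator of $v$ has an integer vector $Z_u$, indexed by $I_u$, for each node $u\le v$ in progress. At a leaf, $Z_{t,i}=(T/G)[\langle\phi_i,g_t\rangle]$ if row $i$ is open, and $Z_{t,i}=0$ otherwise. At an inner node, $Z_u$ starts at zero. Whenever a child $u'$ finishes, we update

$$Z_u\leftarrow Q(Z_u+Z_{u'}).$$

Here $Z_{u'}$ is extended by zeros, and $Q$ acts on the open rows of $I_u$. At the end, $y_i=GZ_{v,i}/(T(pN)^h)$. Different owners $v$ have separate accumulators and independent randomness.

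**Skipping** With $b=2\ln(4+4N/\omega)$, define the *memory demand* of step $t$ by

$$\mu_t=\sum_{\text{live }c_{u,q}}n_u\ln L\;+\;b\,\omega^{-2}WL\sum_{v\ni t,\ v\ne{\rm root}}k_v(t). \tag{7}$$

The step is *executed* if $\mu_t\le M$. Otherwise it makes no query and sets $g_t=0$. Algorithm 1 combines these components.

**Algorithm 1** Nested-SGD

```
Require: constants N, W, L, ω, ρ; height H; temperature τ; budget M
 1: while fewer than T⌈ln(4Γ)⌉ queries have been made do
 2:    start a run on a fresh part of the tape; draw t* uniformly from {1,…,T}
 3:    for t = 1,…,T do
 4:       if μ_t > M then g_t ← 0
 5:       else if t = t* then return θ_t
 6:       else g_t ← ∇f(θ_t, ζ_t)
 7:       feed g_t to the accumulators of all non-root nodes containing t
 8:       for each non-root node that finishes, compute (5) and (4)
 9:       erase finished accumulators and expired codewords
10:    end for
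11: end while
12: return 0
```

## 4 CONVERGENCE THEORY

### 4.1 Assumptions

1. *(Convexity) $f:\mathbb R^d\to\mathbb R$ is convex.*
2. *(Bounded unbiased gradients) For all $\theta$, $\|\nabla f(\theta,\zeta)\|\le G$ and $\mathbb E\nabla f(\theta,\zeta)\in\partial f(\theta)$.*
3. *(Description length) $B\ge1$ and $B_s(\ell)\le B$.*

The algorithm is given $G,s,B,\varepsilon$, but not $\ell$. No smoothness is assumed.

### 4.2 Convergence of Nested-SGD

We first study one run carried through all $T$ steps, ignoring line 5. Throughout, $c$ denotes absolute constants. The letter $C$ denotes constants that depend only on $N,W,L,\omega,\rho$ and on the analysis constants $\beta,\delta$ introduced below.

Write $\operatorname{avg}_h$ for the average over nodes of height $h$, and $\operatorname{avg}_t$ for the average over steps. For a family of random numbers $x=(x_v)$, define

$$|x|_*^2=\sum_{h<H}\frac{\alpha_h}\tau\operatorname{avg}_h\mathbb E\,x_v^2,\qquad(Sx)_v=\Big(\sum_{u<v}\lambda_{h(v)-h(u)}x_u^2\Big)^{1/2}.$$

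Let $a_v=\|\bar g_v\|$ and $\iota_v=GN^{-h(v)}$. The central quantity is the *energy* $\mathcal E$, and lower-order terms are collected in $\Xi$:

$$\mathcal E=|a|_*^2,\qquad\Xi=H+\alpha_0G^2/\tau.$$

The demand (7) depends only on the norm estimates of finished nodes. Hence no query or skipping decision inside $v$ depends on the accumulator of $v$ or of an ancestor of $v$. Let $\mathcal G_v$ be generated by the samples up to the end of $v$, the padding vectors of nodes started by then, the accumulator randomness of nodes that finish before $v$, and $\nu_v$. The rows $\phi_i$, lists and rounding coins of $v$ are independent of $\mathcal G_v$.

We begin with the error of the accumulators.

**Lemma 1.** *For every row $i$ in the first $n_v$ groups of $v$, we have $\mathbb E[(y_i-\langle\phi_i,\bar g_v\rangle)^2\mid\mathcal G_v]\le e_v^2$, where*

$$e=\omega\,S(Sa+2\iota)+S(\nu-a)+\omega\nu+2\iota.$$

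Next, a code of nearly optimal rate must have nearly Gaussian noise. Write the expected maximum of $L$ independent standard Gaussians as $(1-\eta_L)\sqrt{2\ln L}$. It is classical that $\eta_L\ge0$ and $\eta_L\to0$.

**Lemma 2.** *Let $v$ have height $h$, and put $\bar\nu_v=\sqrt{2n_v\ln L}/\kappa_h$. Let $D_v$ be the relative entropy, with respect to $\mathcal N(0,I_{dW})$, of the law of $(c_{v,q}-\kappa_h\bar g_v)_{q\le W}$ given $\mathcal G_v$. Then*

$$D_v\le W\kappa_h^2\Big(\tfrac12(\bar\nu_v-a_v)^2+\eta_L\bar\nu_va_v+2\sqrt L\,\bar\nu_ve_v\Big).$$

The energy controls both these relative entropies and the memory demand.

**Lemma 3.** *Let $\mathcal D=W\sum_{h<H}\operatorname{avg}_h\mathbb ED_v$. There is an absolute constant $c_0$ such that*

$$\mathcal D\le c_0(\eta_L+\rho\omega\sqrt L)\,\mathcal E+C\Xi, \tag{8}$$

$$\mathbb E\operatorname{avg}_t\mu_t\le\frac\Lambda2\mathcal E+C\Xi,\qquad\Lambda=1+c_0\Big(\omega+\frac{b\rho L}{W\omega^4}\Big). \tag{9}$$

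We now build an auxiliary family of points that follows the coding noise and ends in the sublevel set $K=\{f\le\ell\}$. For $u=u_j$, rewrite (3) as

$$\theta_u=\theta_v-\alpha_hm_u+\xi_u,\qquad m_u=\frac1P\sum_{1\le i<j}(W+1-j+i)_+\,\bar g_{u_i}. \tag{10}$$

Thus $m_u$ is a momentum with triangular weights, and $\xi_u$ is the coding noise.

Let $s_h^2=\sum_{j<h}r_j^2$ and $V_h(z)=-\ln\Pr[z+s_h\xi\in K]$. Then $V_H(0)\le B$, while $V_0$ is zero on $K$ and infinite elsewhere. Fix $\delta\in(0,1)$. Set $z_{\rm root}=0$ and

$$z_u=\arg\min_z\Big\{V_h(z)+\frac{\|z-z_v-\xi_u\|^2}{2(1+\delta)r_h^2}\Big\},\qquad w_u=z_u-z_v-\xi_u. \tag{11}$$

The corrections $w_u$ together cost little more than the description length.

**Lemma 4.** *Each $z_u$ is determined before the first step of $u$. Moreover, $z_t\in K$ for every leaf $t$, and*

$$\sum_{h<H}\operatorname{avg}_h\frac{\mathbb E\|w_u\|^2}{2r_h^2}\le(1+\delta)\Big(B+\frac{\mathcal D}\delta\Big).$$

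Comparing $\theta_t$ with $z_t$ gives a convergence bound in which the energy has a negative sign. Let $\mathbf 1_t$ indicate that step $t$ is executed, and put $\mathcal R=\mathbb E\operatorname{avg}_t\mathbf 1_t\,(f(\theta_t)-\ell)$.

**Lemma 5.** *Let $A=\frac{(W+1)N}{W(N+W)}$ and $0<\beta\le A/\rho-1/W$. Then*

$$\frac{\mathcal R}{\beta\tau}\le-\frac{\mathcal E}2+\frac{1+\delta}{\beta^2}\Big(B+\frac{\mathcal D}\delta\Big)+C\Xi. \tag{12}$$

These lemmas yield the main result.

**Theorem 1.** *For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Under Assumptions 1–3, for every $\varepsilon>0$, Algorithm 1 returns $\hat\theta$ with*

$$\mathbb Ef(\hat\theta)\le\ell+\varepsilon.$$

*Its parameters can be set to meet either of the following pairs of bounds on every execution:*

*(a) memory $(1+\gamma)B+C_\gamma\ln^3\Gamma$, and at most $C_\gamma\Gamma^{C_\gamma}$ queries;*

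*(b) memory $C_\gamma(B+\ln^3\Gamma)$, and at most $C_\gamma\Gamma^{2+\gamma}$ queries.*

The mechanism is visible in (9) and (12). The average memory demand is at most about $\mathcal E/2$, and the excess loss is at most about $\tau(B-\mathcal E/2)$. A skipped step has demand above the budget, so it contributes negatively to this bound and does no harm.

Neither part of the theorem depends on $d$. The number of levels grows as $\varepsilon$ decreases, but all levels share one budget.

## 5 IMPLEMENTATION DETAILS

### 5.1 Representation of the State

Skipped steps make no query, so they belong to the computation between two queries. The state therefore has to be stored only at executed steps.

**Lemma 6.** *At the beginning of step $t$, the state of a run can be encoded in $\mu_t+CH^3$ nats.*

Decoding $\theta_t$ means adding up rows named by the stored indices. Encoding means taking maxima over sections of constant size. For fixed $\gamma$, the whole algorithm uses $\mathrm{poly}(d,B,\Gamma)$ arithmetic operations.

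### 5.2 Choice of Parameters

Given $\delta,\beta,\rho$, take $L$ large and then $\omega$ small, so that

$$c_0\omega\le\frac\delta2,\qquad\frac{(1+\delta)\,c_0(\eta_L+\rho\omega\sqrt L)}{\delta\beta^2}\le\frac\delta2. \tag{13}$$

Define $\Lambda'=\frac{(1+\delta)\Lambda}{(1-\delta)\beta^2}$.

**Part (a)** Take $\delta\le\frac14$, $\rho=1+\delta$ and $\beta=1-2\delta$, and choose $L,\omega$ by (13). Put $N=W^2$, so that $A=1$. Since $b$ is logarithmic in $W$, we can take $W\ge\max\{8,1/\delta\}$ so large that $\Lambda\le1+\delta$. The condition of Lemma 5 holds. If $\delta$ is small enough, then $\Lambda'+\delta\le1+\gamma$.

**Part (b)** Take $\delta=\frac12$, $W=N$, $\rho=N/4$ and $\beta=1/N$, with $N\ge8$ so large that $2\log_\rho N\le2+\gamma/2$. Choose $L,\omega$ by (13). Since $A\ge\frac12$, the condition of Lemma 5 holds.

In both cases, let $H$ be the least positive integer with $\rho^H\ge C_2\Gamma^2H^2$, and set

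$$M=(\Lambda'+\delta)B+C_1H,\qquad\tau=\frac\varepsilon{2M}. \tag{14}$$

The constants $C_1,C_2$ are fixed in Appendix A.7.

### 5.3 The Random Tape

The tape carries no information about $f$. Even so, it cannot be removed from a dimension-free statement, because no fixed set of outputs suffices.

**Proposition 1.** *Let $\mathcal C\subset\mathbb R^d$ have at most $e^M$ points, where $0\le M\le\sqrt d/5-3$. There is a convex $1$-Lipschitz $f$ with $B_1(0)\le3$ and $f\ge\frac12$ on $\mathcal C$.*

## 6 OPTIMALITY AND CONSEQUENCES

**Comparison With Every Storage Format** The description length is a lower bound for every format that is not aligned with the coordinates of the instance.

**Theorem 2.** *Let $f$ be $G$-Lipschitz. Let $\mathcal C$ be a possibly random set of at most $e^M$ points of norm at most $R$, and let $U$ be an independent uniformly random orthogonal matrix. Suppose that*

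$$\Pr\Big[\min_{\theta\in\mathcal C}f(U\theta)\le\ell\Big]\ge\pi_0>0.$$

*Then for every $\varepsilon>0$ there is a scale $s$ such that*

$$B_s(\ell+\varepsilon)\le M+\ln\frac{4(1+GR/\varepsilon)}{\pi_0}.$$

*One can take $s\sqrt d\le R+\varepsilon/G$ to be a positive multiple of $\varepsilon/G$.*

The set $\mathcal C$ may be the range of any post-training quantizer applied after a random rotation. It may also be the set of outputs of any optimizer with memory $M$, even one with unlimited queries that was designed for this particular $f$.

Suppose either of these reaches loss $\ell$ on a convex $f$ with constant probability. By Theorems 1 and 2, Nested-SGD at a suitable scale reaches expected loss $\ell+2\varepsilon$ with memory $(1+\gamma)M$, plus polylogarithmic terms. It does so on $f$ and on every rotation of $f$.

**Comparison With Every Posterior** The guarantee also holds for the relative entropy used in PAC-Bayes bounds and model compression.

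**Corollary 1.** *Let $\Pi$ be a distribution on $\mathbb R^d$ with $\mathrm{KL}(\Pi\,\|\,\mathcal N(0,s^2I))\le B$, where $B\ge1$. Under Assumptions 1–2, the conclusions of Theorem 1 hold with $\ell=\mathbb E_\Pi f$.*

Take $\Pi=\mathcal N(\theta^*,\sigma^2I)$, $\mathrm{SNR}=\|\theta^*\|^2/(d\sigma^2)$ and $s^2=\sigma^2(1+\mathrm{SNR})$. The relative entropy is $\frac d2\ln(1+\mathrm{SNR})$. Nested-SGD therefore reaches expected loss $\mathbb Ef(\theta^*+\sigma\xi)+\varepsilon$ with

$$\frac{1+\gamma}2\log_2(1+\mathrm{SNR})+O_\gamma\Big(\frac{\ln^3\Gamma}d\Big)\quad\text{bits per parameter.}$$

This figure includes weights, momentum and accumulators. In the example of Section 3.2, it is about half a bit.

**Sample Complexity** The choice $\sigma=\varepsilon/(G\sqrt d)$ covers every loss with a minimizer of norm at most $R$, and gives $\Gamma=\tilde O(GR/\varepsilon)$. That class requires $\Omega(G^2R^2/\varepsilon^2)$ stochastic gradients even with unlimited memory (Agarwal et al., 2012). Hence the exponent in Theorem 1(b) cannot be taken below 2.

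## 7 CONCLUSIONS

For convex losses, underflow does not force training to use more bits than storage. Nested microbatching with adaptive random codes reaches the description length of each instance, up to a factor $1+\gamma$ and a polylogarithmic term, in polynomial time. A constant factor more memory gives a nearly optimal sample complexity.

We do not know whether one algorithm can achieve both guarantees at once. Our optimality statement does not cover formats that exploit special coordinates, such as exact sparsity, and the analysis does not cover non-convex losses.

## REFERENCES

A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

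Anonymous. Training neural networks with low-precision model memory. Manuscript under double-blind review.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.

M. Havasi, R. Peharz, and J. M. Hernández-Lobato. Minimal random code learning: Getting bits back from compressed model parameters. *ICLR*, 2019.

G. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.

S. Hochreiter and J. Schmidhuber. Flat minima. *Neural Computation*, 1997.

P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

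J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

B. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*, 2022.

C. Li, H. Farkhoor, R. Liu, and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

Z. Li and C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

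A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

S. Qiu, M. Finzi, Y. Zheng, K. Zhang, and A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.

K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. *SIGMOD*, 2018.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

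M. Zhang, J. Lucas, J. Ba, and G. Hinton. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

## A PROOFS OF LEMMAS AND THEOREMS

We use three classical results.

- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **Talagrand's inequality.** For every distribution $\Pi$ on $\mathbb R^d$, the quadratic Wasserstein distance satisfies $\mathsf W_2(\Pi,\mathcal N(z,r^2I))^2\le2r^2\,\mathrm{KL}(\Pi\|\mathcal N(z,r^2I))$.
- **The Donsker–Varadhan inequality.** For $F\ge0$, we have $\mathbb E_\Pi F\le\mathrm{KL}(\Pi\|\Pi')+\ln\mathbb E_{\Pi'}e^F$.

### A.1 Proof of Lemma 1

Condition on $\mathcal G_v$ throughout. The gradients, norm estimates and opening times inside $v$ are then fixed. Write $\|\cdot\|_{L^2}$ for the root mean square of a random number.

*Preliminary bounds.* We have $|[x]-x|\le G/(2T)+(|x|-GT)_+\le G/(2T)+x^2/(4GT)$. Hence, for a standard Gaussian $\phi$ and $\|g\|\le G$,

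$$\big\|[\langle\phi,g\rangle]-\langle\phi,g\rangle\big\|_{L^2}\le\Big(\frac12+\frac{\sqrt3}4\Big)\frac GT\le\frac GT. \tag{15}$$

Let $J$ be a prefix of a node $u$, with last step $t$. Then $J\setminus\{t\}$ is the disjoint union of a family $\mathcal U$ of strict descendants of $u$. All of them finish before $t$, and fewer than $N$ lie at any given depth $j$ below $u$. Since $\sum_{j\ge1}N\cdot N^{-2j}/\lambda_j=1$, Cauchy–Schwarz gives

$$\Big\|N^{-h(u)}\sum_{t'\in J}g_{t'}\Big\|\le\iota_u+\Big(\sum_{u'\in\mathcal U}\lambda_{h(u)-h(u')}a_{u'}^2\Big)^{1/2}. \tag{16}$$

By symmetry, the left side is at most $\iota_u+(Sa)_u$ when $J$ is a suffix.

For $u\le v$, define

$$x_i(u)=N^{-h(u)}\sum_{t\in u:\ i\text{ open at }t}[\langle\phi_i,g_t\rangle].$$

Open rows never close, so the sum runs over a suffix. By (15), (16) and $G/T\le\iota_u$,

$$\|x_i(u)\|_{L^2}\le\pi_u:=(Sa)_u+2\iota_u.$$

*Error from late opening.* Suppose row $i$ lies in group $k\le n_v$ and is closed at step $t$. Then $k>k_v(t)$, so

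$$\frac{\kappa_h^2R_v(t)^2}{2\omega^2\ln L}<k-1\le\frac{\kappa_h^2\nu_v^2}{2\ln L}.$$

Thus $R_v(t)<\omega\nu_v$. Apply (16) to the prefix of $v$ during which the row is closed, if that prefix is nonempty. By the triangle inequality, the square root in (16) is at most $R_v(t)+(S(\nu-a))_v$. Together with (15), this gives

$$\|x_i(v)-\langle\phi_i,\bar g_v\rangle\|_{L^2}\le\omega\nu_v+(S(\nu-a))_v+2\iota_v. \tag{17}$$

*Error from thinning and rounding.* Let $Y_i(u)=GZ_{u,i}/(T(pN)^{h(u)})$, evaluated when $u$ finishes. Put $\sigma_u=0$ at leaves, and otherwise put

$$\sigma_u^2=N^{-2}\sum_{u'\text{ child of }u}\big(2\sigma_{u'}^2+3\omega^2\pi_{u'}^2\big).$$

We prove two claims by induction on the height, conditionally on any value of $I_u$ and for every $i\in I_u$. First, given the rows, $Y_i(u)$ is unbiased for $x_i(u)$. Second, $\|Y_i(u)-x_i(u)\|_{L^2}\le\sigma_u$. Both are immediate at leaves.

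At an inner node, $Y_i(u)-x_i(u)$ is the sum of $N$ rounding errors and the $N$ thinning errors

$$\frac1N\Big(\frac{\mathbf 1\{i\in I_{u'}\}}pY_i(u')-x_i(u')\Big).$$

Given the rows and $I_u$, these errors are martingale differences in their order of occurrence. This proves the first claim and shows that their second moments add. Each thinning error has second moment at most $(\sigma_{u'}^2+\omega^2\pi_{u'}^2)/(pN^2)$.

Let $\Sigma=\sum_{u'}(\pi_{u'}^2+\sigma_{u'}^2)$. Let $X$ be the largest $L^2$ norm of an entry just before one of the $N$ roundings, in the units of $Y(u)$. It is finite because the entries are bounded. If $\Delta=1$, the quantizer makes no error. Otherwise its error has conditional variance at most $\Delta^2/4\le\omega^2\|Z\|^2/(4N^2n)$ per entry. So each rounding error has $L^2$ norm at most $\omega X/(2N)$. Minkowski's inequality gives

$$X\le\frac1N\sum_{u'}\sqrt{\frac{\pi_{u'}^2+\sigma_{u'}^2}p}+\frac{\omega X}2\le\sqrt{\frac\Sigma{pN}}+\frac X2.$$

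Hence $X^2\le4\Sigma/(pN)$, and the roundings contribute at most $\omega^2\Sigma/(pN^2)$ in total. The second claim follows because $(1+\omega^2)/p\le2$ and $2/p\le3$.

Unrolling the recursion gives

$$\sigma_v^2=3\omega^2\sum_{j\ge1}2^{j-1}N^{-2j}\sum_{u\text{ at depth }j}\pi_u^2\le\omega^2(S\pi)_v^2.$$

Since $y_i=Y_i(v)$, adding $\sigma_v$ to (17) proves the lemma. □

### A.2 Proof of Lemma 2

Condition on $\mathcal G_v$ and drop the subscripts $v$ and $h$. For each fixed choice of the $Wn$ indices in (4), the stacked vector $(c_q)_{q\le W}$ is standard Gaussian. There are $L^{Wn}$ choices. By a union bound, the actual stacked vector has density at most $L^{Wn}$ with respect to $\mathcal N(0,I_{dW})$. Shifting the mean of the reference Gaussian gives

$$D\le\sum_{q=1}^W\Big(n\ln L-\kappa\,\mathbb E\langle c_q,\bar g\rangle+\frac{\kappa^2a^2}2\Big). \tag{18}$$

Within a section, the selected row $J$ satisfies

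$$\langle\phi_J,\bar g\rangle\ge\max_i\langle\phi_i,\bar g\rangle-2\max_i|y_i-\langle\phi_i,\bar g\rangle|.$$

By Lemma 1, the last maximum has expectation at most $\sqrt L\,e$. Since $\sqrt n\le\sqrt{2n\ln L}=\kappa\bar\nu$,

$$\mathbb E\langle c_q,\bar g\rangle\ge\sqrt n\Big((1-\eta_L)\sqrt{2\ln L}\,a-2\sqrt L\,e\Big)\ge\kappa\bar\nu\Big((1-\eta_L)a-2\sqrt L\,e\Big).$$

Substituting this and $n\ln L=\kappa^2\bar\nu^2/2$ into (18) proves the lemma. □

### A.3 Proof of Lemma 3

The quantity $|\cdot|_*$ is a weighted $L^2$ norm. A node has $N^j$ descendants at depth $j$, and $2\rho/N\le\frac12$. Therefore

$$|Sx|_*^2\le\sum_{j\ge1}\rho^jN^j\lambda_j\,|x|_*^2\le4\rho\,|x|_*^2,\qquad|\iota|_*^2\le\frac{2\alpha_0G^2}\tau\le2\Xi. \tag{19}$$

If the brackets in (5) are removed, then given $\bar g_v$ the estimate has the law of $a_v\sqrt{\chi^2_k/k}$ with $k=\omega^{-2}$. We have

$$\mathbb E\Big(\sqrt{\chi_k^2/k}-1\Big)^2\le\mathbb E(\chi_k^2/k-1)^2=2\omega^2.$$

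By (15), the brackets change the estimate by at most $\iota_v$ in $L^2$. Also $0\le\bar\nu_v-\nu_v\le\sqrt{2\ln L}/\kappa_h$, so $|\bar\nu-\nu|_*^2\le2PH\ln L$. With (19), we obtain

$$|\nu-a|_*,\ |\bar\nu-a|_*\le\sqrt2\,\omega\sqrt{\mathcal E}+C\sqrt\Xi,\qquad|e|_*\le c\rho\omega\sqrt{\mathcal E}+C\sqrt\Xi. \tag{20}$$

Below, we bound each cross term $C\sqrt{\mathcal E\Xi}$ by $\omega\mathcal E+C^2\Xi/\omega$. This keeps the coefficients of $\mathcal E$ free of $C$.

Since $W^2\kappa_h^2\le2\alpha_h/\tau$, Lemma 2 and Cauchy–Schwarz give

$$\mathcal D\le|\bar\nu-a|_*^2+2\eta_L|\bar\nu|_*|a|_*+4\sqrt L\,|\bar\nu|_*|e|_*.$$

Now (8) follows from (20).

The codeword $c_{u,q}$ is live during at most $q$ siblings of $u$, and $\sum_{q\le W}q=P$. The expected time average of the first term of (7) is thus at most

$$\sum_{h<H}P\operatorname{avg}_h\mathbb E\,n_u\ln L=\tfrac12|\bar\nu|_*^2\le\tfrac12(1+c\omega)\mathcal E+C\Xi.$$

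For the second term, use $k_v(t)\le1+\kappa_h^2(S\nu)_v^2/\omega^2$. Its expected time average is at most

$$\frac{bWL}{\omega^2}\Big(H+\frac{4\rho|\nu|_*^2}{P\omega^2}\Big)\le\frac{c\,b\rho L}{W\omega^4}\mathcal E+C\Xi.$$

Adding the two bounds proves (9). □

### A.4 Proof of Lemma 4

The set $K$ is closed and convex, and it has positive measure. Each $V_h$ is nonnegative and lower semicontinuous, and it is finite for $h\ge1$. By Prékopa's theorem, it is convex. Hence the minimizer in (11) exists, is unique, and depends continuously on $z_v+\xi_u$. It is determined before the first step of $u$. At a leaf, $V_0(z_t)<\infty$, so $z_t\in K$.

*The noise is nearly Gaussian.* Let $v$ have children $u_1,\dots,u_N$ of height $h$. Let $\mathcal F_v$ be generated by the samples before $v$, the accumulator randomness of nodes finished before $v$ starts, and the padding vectors of nodes started before $v$, including its strict ancestors. Then $z_v$ is $\mathcal F_v$-measurable.

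Put $X_i=(c_{u_i,q}-\kappa_h\bar g_{u_i})_{q\le W}$, with $\bar g_{u_i}=0$ and $D_{u_i}=0$ for $i\le0$. For $i\ge1$, the field $\mathcal G_{u_i}$ contains $\mathcal F_v$ and determines all earlier $X_{i'}$. Fix $u=u_j$. By the chain rule and convexity of relative entropy, the law of $(X_{j-W},\dots,X_{j-1})$ given $\mathcal F_v$ has relative entropy at most

$$\bar D_u=\sum_{i=j-W}^{j-1}\mathbb E[D_{u_i}\mid\mathcal F_v]$$

with respect to the standard Gaussian.

The noise $\xi_u$ is $-r_h/\sqrt P$ times a sum of $P$ distinct blocks of this vector. This linear map sends the standard Gaussian to $\mathcal N(0,r_h^2I)$. Let $\Pi_1$ be the law of $z_v+\xi_u$ given $\mathcal F_v$, and let $\Pi_0=\mathcal N(z_v,r_h^2I)$. By data processing, $\mathrm{KL}(\Pi_1\|\Pi_0)\le\bar D_u$.

*Transport.* By the definition of $V_h$, we have $\mathbb E_{\Pi_0}e^{-V_h}=e^{-V_{h+1}(z_v)}$. The distribution $\Pi_2\propto e^{-V_h}\Pi_0$ therefore satisfies

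$$\mathbb E_{\Pi_2}V_h+\mathrm{KL}(\Pi_2\|\Pi_0)=V_{h+1}(z_v).$$

The triangle inequality and two applications of Talagrand's inequality give

$$\mathsf W_2(\Pi_1,\Pi_2)^2\le2r_h^2\Big((1+\delta)\,\mathrm{KL}(\Pi_2\|\Pi_0)+(1+1/\delta)\,\bar D_u\Big).$$

Take an optimal coupling of $\Pi_1$ and $\Pi_2$, and use its second coordinate as a candidate in (11). This shows

$$\mathbb E\Big[V_h(z_u)+\frac{\|w_u\|^2}{2(1+\delta)r_h^2}\ \Big|\ \mathcal F_v\Big]\le V_{h+1}(z_v)+\frac{\bar D_u}\delta.$$

Take expectations and average over the nodes $u$ of height $h$. Each $D_{u_i}$ occurs at most $W$ times. When we sum over $h$, the potentials telescope. The bounds $V_H(0)\le B$ and $V_0\ge0$ finish the proof. □

### A.5 Proof of Lemma 5

The points $\theta_t,z_t$ and the indicator $\mathbf 1_t$ are determined before the sample of step $t$ is drawn. Also $f(z_t)\le\ell$, and $g_t=0$ at skipped steps. Convexity gives $\mathcal R\le\mathbb E\operatorname{avg}_t\langle g_t,\theta_t-z_t\rangle$.

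By (10) and (11), the noise cancels in the difference:

$$\theta_t-z_t=-\sum_{u\ni t,\ u\ne{\rm root}}(\alpha_{h(u)}m_u+w_u).$$

All terms are integrable by Lemma 4. Grouping the steps by node, we obtain

$$\mathcal R\le-\sum_{h<H}\operatorname{avg}_h\mathbb E\langle\bar g_u,\alpha_hm_u+w_u\rangle. \tag{21}$$

Let $v$ have children $u_1,\dots,u_N$. Let $J$ range over the $N+W$ intervals of $W+1$ consecutive integers that meet $[1,N]$. A pair $i\le j$ lies in $(W+1-j+i)_+$ of them. Expanding the squares, and separately applying Cauchy–Schwarz, gives

$$(W+1)\sum_ja_{u_j}^2+2P\sum_j\langle\bar g_{u_j},m_{u_j}\rangle=\sum_J\Big\|\sum_{i\in J\cap[1,N]}\bar g_{u_i}\Big\|^2\ge\frac{(W+1)^2N^2a_v^2}{N+W}.$$

Divide by $2PN$, and put $E_h=\operatorname{avg}_h\mathbb E\,a_u^2$. Then

$$\operatorname{avg}_h\mathbb E\langle\bar g_u,m_u\rangle\ge AE_{h+1}-E_h/W.$$

We have $\sum_{h<H}\alpha_hE_h=\tau\mathcal E$ and $\sum_{h<H}\alpha_hE_{h+1}\ge(\tau\mathcal E-\alpha_0G^2)/\rho$. So the momentum terms of (21) total at most $-\beta\tau\mathcal E+(A/\rho)\alpha_0G^2$.

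For the other terms, Young's inequality and $r_h^2=\tau\alpha_h$ give

$$-\langle\bar g_u,w_u\rangle\le\frac{\beta\alpha_h}2a_u^2+\frac\tau\beta\cdot\frac{\|w_u\|^2}{2r_h^2}.$$

By Lemma 4, these total at most $\beta\tau\mathcal E/2+(\tau/\beta)(1+\delta)(B+\mathcal D/\delta)$. Adding the two contributions and dividing by $\beta\tau$ proves (12). □

### A.6 Proof of Lemma 6

*Codewords.* The live codewords cost the first term of (7).

*Accumulator entries.* Each stored vector $Z_u$ is a power of two $\Delta$ times an integer vector whose entries have root mean square at most $2N/\omega+1$. This remains true when newly opened rows append zeros. An Elias gamma code with a sign bit stores an integer $z$ in at most $2+2\log_2(1+|z|)$ bits. By concavity, the vector costs at most $b$ nats per open row of $I_u$.

If a list has $n$ open rows, a child list has at most $n-\lfloor\omega^2n\rfloor\le pn+1$. At depth $j$ below the owner $v$, there are thus at most $p^jWLk_v(t)+\omega^{-2}$ open rows. Summing over depths and owners gives the second term of (7), plus $CH^2$. The lists themselves are determined by the tape.

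*Exponents.* Leaf entries are at most $T^2$ in absolute value, and $\|Q(Z)\|_\infty\le(1+1/N)\|Z\|_\infty$. So all entries are at most $T^2(3N)^H$. Each of the at most $H^2$ values of $\Delta$ therefore costs at most $CH$ nats.

*Scalars.* It remains to store $t$, the counters in (5), the running sums $R_v(t)^2$, and $\nu_u^2$ for the nodes with live codewords. There are at most $CH$ such numbers. The counters are integer multiples of $G/T$. Both $\nu_v^2$ and $R_v(t)^2$ are integer multiples of $(\omega G/(TN^{h(v)}))^2$. All of these integers have at most $CH$ bits, and they determine the lengths of the other records. □

### A.7 Proof of Theorem 1

*One run.* Insert (8) into (12) and use (13). This gives

$$\frac{\mathcal R}{\beta\tau}\le-\frac{1-\delta}2\mathcal E+\frac{1+\delta}{\beta^2}B+C\Xi.$$

Multiply by $\Lambda/(1-\delta)$ and apply (9). For some constant $C_1$,

$$\frac{\Lambda\,\mathcal R}{(1-\delta)\beta\tau}\le\Lambda'B+C_1\Xi-\mathbb E\operatorname{avg}_t\mu_t. \tag{22}$$

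This holds for all $H,\tau,M$, and $C_1$ does not depend on them. Enlarge $C_1$ so that $C_1\ge b\omega^{-2}WL$, and choose $H,\tau,M$ as in Section 5.2. Then $\mu_1\le M$, so the first step of every run is executed.

We have $\tau\alpha_0\rho^{H-1}\le s^2$ and $M\le CBH$. Hence

$$\frac{\alpha_0G^2}\tau\le\frac{4s^2G^2M^2}{\varepsilon^2\rho^{H-1}}\le\frac{C\,\Gamma^2H^2B}{\rho^H}\le\frac{CB}{C_2}.$$

Choose $C_2$ so large that $C_1\alpha_0G^2/\tau\le\delta B$. The right side of (22) is then at most $\mathbb E\operatorname{avg}_t(M-\mu_t)$.

Skipped steps have $\mu_t>M$, so $M-\mu_t\le M\mathbf 1_t$ at every step. Since $(1-\delta)\beta\le1\le\Lambda$,

$$\mathcal R\le\tau M\,\mathbb E\operatorname{avg}_t\mathbf 1_t=\frac\varepsilon2\,\mathbb E\operatorname{avg}_t\mathbf 1_t. \tag{23}$$

*The output.* Call a run successful if its step $t^*$ is executed. This has probability $\mathbb E\operatorname{avg}_t\mathbf 1_t$, and $\mathbb E[(f(\theta_{t^*})-\ell)\mathbf 1_{t^*}]=\mathcal R$. Whether a run is started depends only on earlier runs. Summing (23) over the runs therefore gives

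$$\mathbb E\big[(f(\hat\theta)-\ell)\,\mathbf 1\{\text{some run succeeds}\}\big]\le\varepsilon/2.$$

Now condition on the full trajectories of all runs, and let run $j$ have $X_j\ge1$ executed steps. The runs succeed independently, with probabilities $X_j/T$. Line 12 is reached only after failed runs with $\sum_jX_j\ge T\ln(4\Gamma)$. It therefore has probability at most $\exp(-\sum_jX_j/T)\le1/(4\Gamma)$.

To bound the loss in that case, take $g\in\partial f(0)$ with $\|g\|\le G$. If $f(0)>\ell$, then

$$e^{-B}\le\Pr[\langle g,s\xi\rangle\le\ell-f(0)]\le\exp\Big(-\frac{(f(0)-\ell)^2}{2G^2s^2}\Big).$$

Thus $f(0)-\ell\le Gs\sqrt{2B}\le\sqrt2\,\Gamma\varepsilon$. Line 12 contributes less than $\varepsilon/2$, and so $\mathbb Ef(\hat\theta)\le\ell+\varepsilon$.

*Resources.* By the minimality of $H$, we have $H\le C\ln\Gamma$ and $\rho^H\le C\Gamma^2H^2$. Therefore

$$T=N^H\le C(\Gamma\ln\Gamma)^{2\log_\rho N}.$$

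The algorithm makes at most $T(1+\lceil\ln(4\Gamma)\rceil)$ queries. The run counter and query counter cost $C\ln\Gamma$ nats. By Lemma 6, the memory at every query and at the output is at most

$$M+CH^3+C\ln\Gamma\le(\Lambda'+\delta)B+C\ln^3\Gamma.$$

The two choices in Section 5.2 now give (a) and (b). □

### A.8 Proof of Proposition 1

Let $\lambda=\sqrt{2(M+3)}$, and write $\hat x=x/\|x\|$ for nonzero $x\in\mathcal C$. A uniform unit vector $u$ has $\langle u,\hat x\rangle>\lambda/\sqrt d$ with probability at most $e^{-\lambda^2/2}$. By a union bound, we can fix $u$ with $\langle u,\hat x\rangle\le\lambda/\sqrt d$ for all such $x$. Define

$$f(\theta)=\max\Big\{0,\ 1-\langle u,\theta\rangle,\ \max_{x\in\mathcal C\setminus\{0\}}\langle\hat x,\theta\rangle-\lambda\Big\}.$$

Then $\Pr[f(\xi)=0]\ge\Pr[\mathcal N(0,1)\ge1]-e^{-3}>e^{-3}$.

Let $x\in\mathcal C$. If $\|x\|\ge\lambda+\frac12$, the third term is at least $\frac12$. Otherwise $\langle u,x\rangle\le\lambda(\lambda+\frac12)/\sqrt d\le\frac54\lambda^2/\sqrt d\le\frac12$, so the second term is at least $\frac12$. □

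### A.9 Proof of Theorem 2

Fix a realization of $\mathcal C$ whose success probability is at least $\pi_0$. By a union bound, there is a radius $r\le R$ such that a uniform point on the sphere of radius $r$ has loss at most $\ell$ with probability at least $\pi_0e^{-M}$.

Let $r'$ be the least positive multiple of $\varepsilon/G$ with $r'\ge r$. Put $s=r'/\sqrt d$ and $x=\varepsilon/(Gr')\in(0,1]$.

The variable $\|\xi\|/\sqrt d$ has density proportional to $(ye^{-y^2/2})^{d-1}e^{-y^2/2}$. On $[0,1]$, the first factor is nondecreasing and the second lies in $[e^{-1/2},1]$. The median of $\chi_d^2$ is at most $d$. Hence

$$\Pr\big[1-x\le\|\xi\|/\sqrt d\le1\big]\ge e^{-1/2}x/2\ge x/4.$$

On this event, $\|s\xi\|$ is within $\varepsilon/G$ of $r$. The direction of $\xi$ is uniform and independent of its norm. Since $f$ is $G$-Lipschitz,

$$\Pr[f(s\xi)\le\ell+\varepsilon]\ge\pi_0e^{-M}x/4.$$

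The bound $1/x\le1+GR/\varepsilon$ finishes the proof. □

### A.10 Proof of Corollary 1

The function $B_s(\cdot)$ is lower semicontinuous. By Prékopa's theorem applied to the epigraph of $f$, it is convex.

Let $F$ be the distribution function of $f(s\xi)$. Then $\Pr[F(f(s\xi))\le y]\le y$ for $y\in[0,1]$. For $\delta'\in(0,1)$, it follows that

$$\mathbb E\exp\big((1-\delta')B_s(f(s\xi))\big)\le\int_0^1y^{\delta'-1}\,dy=\frac1{\delta'}.$$

Jensen's inequality and the Donsker–Varadhan inequality give

$$(1-\delta')\,B_s(\mathbb E_\Pi f)\le(1-\delta')\,\mathbb E_\Pi B_s(f(\theta))\le B+\ln(1/\delta').$$

Apply Theorem 1 with $(B+\ln(1/\delta'))/(1-\delta')$ in place of $B$ and $\gamma/2$ in place of $\gamma$. Choose $\delta'$ so that $(1+\gamma/2)/(1-\delta')\le1+\gamma$. The remaining changes affect only $C_\gamma$. □
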